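# SAMPLING BOUNDS FOR OVER-COMPLETE DICTIONARY UPDATE VIA PATTERN-INDEPENDENT LINEARISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a square dictionary $D$, the substitution $H=D^{-1}$ turns dictionary update with a known sparsity pattern into linear least squares. This paper studies how far such substitutions extend to over-complete dictionaries. We take a generic $m\times l$ dictionary and noise-free samples with uniformly random supports of size $k$, where $l=O(m-k)$. We allow any change of variables fixed before the pattern is drawn, and any valid linear equations whose coefficients are polynomials in one sample. With $N$ new unknowns, exact recovery requires $n^\star/(mN)^{O(1)}$ samples, where $n^\star=m\binom{l}{k}/\binom{m-1}{k}$. A blockwise inverse with at most $2lm$ unknowns succeeds with $O(n^\star\log l)$ samples that have Gaussian coefficients. Within this class, polynomially many unknowns and samples therefore suffice if and only if $k(l-m)/l=O(\log m)$. At linear sparsity, only logarithmically many extra atoms can be afforded. The lower bound needs no complexity assumption.

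***Index Terms***— Bilinear inverse problem, dictionary update, linearisation, over-complete dictionary, sample complexity

## 1. INTRODUCTION

Dictionary learning seeks a factorisation $Y=DX$ of training data $Y\in\mathbb R^{m\times n}$, with $D\in\mathbb R^{m\times l}$ and $X$ sparse. Many algorithms, including K-SVD [1], alternate between estimating the sparsity pattern of $X$ and fitting both factors to that pattern. The second stage, dictionary update, is a bilinear inverse problem.

Yu, Dai, Cvetkovic and Zhu [2, 3], building on work in self-calibration [4, 5], observed that for $l\le m$ this problem is linear in the inverse of $D$. For $l=m$ and $k$ nonzeros per sample, they showed that about $m^2/(m-k)$ samples are necessary, and their simulations match this number. An over-complete dictionary has no left inverse, so they update it iteratively, one block at a time. This leaves open whether a better change of variables could linearise the over-complete problem.

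There are many candidates. The unknowns could be minors of $D$ or monomials in its entries. They could also be the coefficients of polynomials vanishing on the data, as in generalised principal component analysis [6]. Earlier limitations do not exclude these choices. The parameter count used in rigidity theory [7] asks for only $l(m-1)/(m-k)$ samples, and the NP-hardness results for related factorisation problems [8, 9] concern worst-case inputs. We know of no earlier lower bound for linearisations of dictionary update as a class.

This paper gives such a bound for changes of variables that, like $H=D^{-1}$, do not depend on the pattern. The dictionary is generic and the supports are random. The contributions are the following.

1. When each equation uses one sample and $l=O(m-k)$, we determine the number of samples needed, up to a factor polynomial in $m$ and in the number of unknowns. Up to that factor it is exponential in $k(l-m)/l$, and a blockwise version of [2] attains it.
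2. The proof rests on a dimension inequality for spaces of polynomial null vectors of a generic matrix (Lemma 1).
3. We give two extensions. When $k$, $m-k$ and $l-m$ are all proportional to $m$, a nearly exponential bound persists even if each equation mixes $m/2$ samples. For uniquely solvable systems of degree one in the data, with $l=2m$ and $\log m\ll k\le m/2$, even $2^{o(m)}$ unknowns do not improve the exponent.

These results limit a method, not the recovery problem itself. They do not cover the iterative scheme of [2, 3] or nuclear-norm minimisation [10]. Nonlinear algorithms are known to recover incoherent over-complete dictionaries when $k$ is a small power of $m$ [11].

## 2. DICTIONARY UPDATE AND ITS LINEARISATIONS

Let $1\le k<m\le l$ and $r=l-m$. Write $d_i$ for the $i$-th atom of $D$, and $D_S$ for the submatrix of atoms indexed by $S\subseteq[l]$. The supports $S_1,\dots,S_n$ are known, independent, uniformly random $k$-subsets of $[l]$. The samples are
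$$y_j=D_0x_j,\qquad \operatorname{supp}x_j\subseteq S_j .$$
The aim is to find $D_0$ up to scaling of its atoms.

A set is *generic* if it is the complement of the zero set of a nonzero polynomial. Generic sets are open, have full measure, and are closed under finite intersections.

**Definition 1** (Linearisation). A *lift* with $N$ unknowns is an arbitrary map $\Phi:\mathcal D\to\mathbb R^N$ on a generic set of dictionaries, fixed before the supports are drawn. An *equation* for a support $S$ is a row vector $a(y)$ of $N$ polynomials, of any degree, such that
$$a(Dx)\,\Phi(D)=0\quad\text{whenever } D\in\mathcal D \text{ and } \operatorname{supp}x\subseteq S. \tag{1}$$
A *linearised system* is any collection of constraints $a(y_j)h=0$ on $h\in\mathbb R^N$, where each $a$ is an equation for the corresponding $S_j$.

The equations may be selected with full knowledge of the data. Inhomogeneous constraints are included by giving $\Phi$ a constant coordinate, and rational coefficients by clearing denominators.

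For example, the method of [2] has $\Phi(D)=(1,H)$, where $H$ is $D^{-1}$ with its rows scaled to sum to one. Its constraints are this normalisation and $(Hy_j)_i=0$ for $i\notin S_j$.

**Definition 2** (Identification). A linearised system *identifies* $D_0$ if every $D\in\mathcal D$ whose lift solves the system equals $D_0\Sigma$ for a non-singular diagonal $\Sigma$.

This requirement is weak, since solutions outside the image of $\Phi$ are ignored. The bounds are expressed through
$$p=\frac{\binom{m-1}{k}}{\binom lk}=\prod_{u=0}^{k-1}\frac{m-1-u}{l-u},\qquad \kappa=\frac{l}{m-k},\qquad \lambda=\log_2(mN).$$
Here $p$ is the probability that a support lies in a given set of $m-1$ atoms. Applying $1+x\le e^x$ to the factors of $p$ and of $1/p$ gives
$$\frac{k(r+1)}{l}\le\ln\frac1p\le\kappa\,\frac{k(r+1)}{l}. \tag{2}$$

## 3. SAMPLING BOUNDS FOR EXACT RECOVERY

The sufficient bound applies [2] to blocks of $m$ atoms. Recovering atoms from the hyperplanes that they span is a classical idea [12].

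**Theorem 1** (Sufficient Bound for the Block Inverse). *There is a lift with $N\le 2lm$ and the following property. Let $D_0$ lie in its domain, let the nonzero coefficients be iid Gaussian, and let $\varepsilon,\delta\in(0,1]$. If*
$$n\ge(1+\delta)\frac mp\left(1+\frac{1+\ln m}{k}+\frac{\ln(2l/\varepsilon)}{\delta k}\right),$$
*then, with probability at least $1-\varepsilon$, an explicit linearised system of degree at most one in the data has solution set $\mathbb R\,\Phi(D_0)$ and identifies $D_0$.*

*Proof.* Cover $[l]$ by $\lceil l/m\rceil$ blocks $B$ of size $m$. Let $H_B$ be $D_B^{-1}$ with rows scaled to sum to one, and put $\Phi(D)=(1,(H_B)_B)$. Inverting the $H_B$ returns all atoms up to scale.

There are at most $2l$ rows. Each is the normal to the span of a set $U$ of $m-1$ atoms. Impose its normalisation and its orthogonality to every sample with $S_j\subseteq U$. Suppose the atoms of $U$ can be matched to distinct such samples containing them. The corresponding minor of the coefficient matrix is then almost surely nonzero, and the row is determined.

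Build the matching greedily. While $s$ atoms are unmatched, the next sample extends it with probability $\pi_s\ge p\,(1-(1-k/m)^s)$. Hence $\pi_s\ge pk/m$ and
$$\sum_{s=1}^{m-1}\frac1{\pi_s}\le\frac1p\sum_{s=1}^{m-1}\Big(1+\frac{m}{ks}\Big)\le T:=\frac mp\Big(1+\frac{1+\ln m}{k}\Big).$$
At $\tau=\frac{\delta}{1+\delta}\frac{pk}{m}$, the moment generating function of the geometric waiting time is at most $(1-\tau/\pi_s)^{-1}\le e^{(1+\delta)\tau/\pi_s}$. So the matching is incomplete with probability at most $e^{-\tau(n-(1+\delta)T)}\le\varepsilon/(2l)$. A union bound over the rows finishes the proof. ∎

For $l=m$ we have $m/p=m^2/(m-k)$, the quantity in [2]. When $p$ is small, this scheme discards almost every sample. The main result shows that every lift of moderate size does the same.

**Theorem 2** (Necessary Bound for Every Lift). *Fix a lift with $N$ unknowns, and put $c=3+2\log_2\kappa$ and $q=(mN)^c\,p$. There is a generic set $\mathcal D'\subseteq\mathcal D$ such that, for every $D_0\in\mathcal D'$ and whatever the coefficient values:*

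*(i) with probability at least $1-nq$, every linearised system is solved by $\Phi(D)$ for all $D\in\mathcal D'$;*

*(ii) the probability that some linearised system identifies $D_0$ is at most $(enq/m)^m$.*

*In particular, identification with probability at least $1/2$ requires*
$$n\ \ge\ \frac{1}{4(mN)^{c}}\cdot\frac mp. \tag{3}$$

*Remark 1.* By (ii) and a union bound, choosing the lift from a fixed list of $2^m$ lifts after seeing the data changes (3) by only a factor of two. Unrestricted dependence on the pattern cannot be allowed. The lift that lists the projectors onto the spans of $D_{S_1},\dots,D_{S_n}$ merely restates the bilinear problem, and (i) fails for it.

**Corollary 1** (Asymptotic Limit of Linearisation). *Let $m\to\infty$ with $\kappa$ bounded, and let the nonzero coefficients be iid Gaussian. Consider identifying a generic dictionary with probability at least $1/2$.*

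*(a) This is possible with $N$ and $n$ polynomial in $m$ if and only if $kr/l=O(\log m)$.*

*(b) If $kr/l\gg\log m$, then lifts with $\ln N=o(kr/l)$ need $n\ge p^{-1+o(1)}$, and the block inverse attains this.*

*Proof.* The exponent $c$ is bounded, $l=O(m)$, and $\ln(1/p)=\Theta(k(r+1)/l)$ by (2). Compare (3) with Theorem 1. ∎

For instance, if $l=2m$ and $\log m\ll k\ll m$, the best lift of polynomial size needs $2^{(1+o(1))k}$ samples. The parameter count is only $(2+o(1))m$.

## 4. PROOF OF THE NECESSARY BOUND

An equation that is linear in $y$ supplies a vector $g(D)$ orthogonal to the atoms in $S$. Sections 4.1 and 4.2 show that a small space of functions contains such a vector for very few supports. Sections 4.3 and 4.4 reduce arbitrary lifts and equations to this case.

### 4.1. A Dimension Inequality

A nonzero null vector of a generic $r\times l$ matrix has at least $r+1$ nonzero entries. The next lemma extends this fact to spaces of null vectors, with a loss that is only logarithmic in their dimension. It has the form of a subspace-design inequality from coding theory [13]. Related limits on subspaces that nearly align under generic multipliers appear in interference alignment [14].

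**Lemma 1.** *Let $\Bbbk\subseteq L$ be fields, and let $C$ be an $r\times l$ matrix of indeterminates over $L$. Let $Z\subseteq L[C]^l$ be a $\Bbbk$-subspace of finite dimension $\zeta\ge1$, with $Cz=0$ for all $z\in Z$. Put $Z_i=\{z_i:z\in Z\}$. Then*
$$\sum_{i=1}^l\dim_\Bbbk Z_i\ \ge\ (r+1-\log_2\zeta)\,\zeta .$$

*Proof.* Induct on $r$. For $r=0$, use $Z\subseteq\bigoplus_i Z_i$.

For $r\ge1$, let $w$ be the first row of $C$. Expand polynomials, and vectors of polynomials, as $v=\sum_\beta v^{(\beta)}w^\beta$. Order the exponents $\beta\in\mathbb N^l$ lexicographically, with $e_1>\dots>e_l$. Let $\deg v$ be the largest $\beta$ with $v^{(\beta)}\ne0$. For a finite-dimensional space $V$ put
$$V^\beta=\{v^{(\beta)}:v\in V,\ \deg v\le\beta\},$$
so that $\sum_\beta\dim V^\beta=\dim V$.

Each $Z^\beta$ is annihilated by the other $r-1$ rows of $C$, and
$$(Z^\beta)_i\subseteq(Z_i)^\beta. \tag{4}$$
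Let $\zeta_\beta=\dim Z^\beta$, and choose $\gamma$ maximising $\zeta_\gamma$. For $\beta<\gamma$, let $\iota(\beta)$ be the first coordinate in which $\beta$ and $\gamma$ differ. We claim that
$$\sum_{\beta<\gamma}\dim\,(Z_{\iota(\beta)})^\beta\ \ge\ \zeta_\gamma. \tag{5}$$

Choose $V\subseteq Z$ of dimension $\zeta_\gamma$ whose nonzero elements all have degree $\gamma$. Order the pairs $(\beta,i)$ by $\beta+e_i$, ranking the smaller $i$ higher in a tie. The *leading pair* of $z\neq0$ is the highest pair with $z_i^{(\beta)}\ne0$. It satisfies $\deg z_i=\beta$. Filtering $V$ by leading pairs therefore bounds $\dim V$ by the sum of $\dim(Z_i)^\beta$ over the leading pairs that occur.

Let $(\beta,i)$ lead some $z\in V$. The coefficient of $w^{\beta+e_i}$ in $\sum_jw_jz_j$ vanishes, so $z_j^{(\beta+e_i-e_j)}\ne0$ for some $j\ne i$. The tie rule forces $j>i$. Also $z_{j'}^{(\gamma)}\ne0$ for some $j'$. Hence
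$$\beta+e_i-e_j\ \le\ \gamma\ <\ \gamma+e_{j'}\ \le\ \beta+e_i .$$
The two ends agree in their first $i$ coordinates, so $\gamma$ agrees with them there. Thus $\beta<\gamma$ and $i=\iota(\beta)$, which proves (5).

In contrast,
$$\sum_{\beta<\gamma}\dim(Z^\beta)_{\iota(\beta)}\le\sum_{\beta<\gamma}\zeta_\beta\le\zeta-\zeta_\gamma .$$
Use (5) for the pairs $(\beta,\iota(\beta))$, use (4) for all other pairs, and apply the induction hypothesis:
$$\sum_i\dim Z_i\ \ge\ \sum_{\beta,i}\dim(Z^\beta)_i+2\zeta_\gamma-\zeta\ \ge\ \sum_{\beta:\,\zeta_\beta>0}(r-\log_2\zeta_\beta)\zeta_\beta+2\zeta_\gamma-\zeta .$$

A distribution with largest mass $\rho$ has entropy at least $2(1-\rho)$ bits. For $\rho\ge1/2$ this follows from concavity of the binary entropy. For $\rho\le1/2$ the entropy is at least $-\log_2\rho\ge2(1-\rho)$. Therefore
$$\sum_\beta\zeta_\beta\log_2(\zeta/\zeta_\beta)\ge2(\zeta-\zeta_\gamma).$$
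Substituting this in the previous display gives $(r+1-\log_2\zeta)\zeta$. ∎

### 4.2. Random Supports

Regard the entries of $D$ as indeterminates, and put $K=\mathbb R(D)$ and $K_J=\mathbb R(D_J)$. For $G\subseteq K^m$, write
$$G_S=\{g\in G: d_i^Tg=0\text{ for all }i\in S\}.$$
We follow the geometric decay of $\dim G_S$ as $S$ grows, in the spirit of the potential argument of [15].

**Lemma 2.** *Let $|J|\le m$, and let $G\subseteq K^m$ be a $K_J$-subspace of dimension at most $mN$. Let $S$ be uniform among the $k$-sets that contain a fixed set of $s\le k$ indices. Then, with dimensions taken over $K_J$,*
$$\mathbb E\dim G_S\le\kappa^s\Big(\frac m{m-k}\Big)^{\lambda}p\,\dim G .$$

*Proof.* Choose $B\supseteq J$ with $|B|=m$. Put $L=K_B$ and $\Gamma=D_B^{-1}D_{B^c}$. Take a new $r\times r$ matrix $Q$ of indeterminates, and define $C$ by $C_B=-Q\Gamma^T$ and $C_{B^c}=Q$. Then $CD^T=0$. The field $L(C)=K(Q)$ has transcendence degree $mr+r^2=rl$ over $L$, so the entries of $C$ are algebraically independent over $L$.

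The map $g\mapsto D^Tg$ is injective. Apply Lemma 1, with $\Bbbk=K_J$, to the image of a subspace $G'\subseteq G$ after clearing a common denominator. This gives
$$\sum_{i=1}^l\dim(d_i^TG')\ge(r+1-\lambda)\dim G' .$$

Take $G'=G_R$ with $|R|=u<k$. The terms with $i\in R$ vanish, and $\dim G_{R\cup\{i\}}=\dim G_R-\dim(d_i^TG_R)$. For a uniform $i\notin R$ it follows that
$$\mathbb E\dim G_{R\cup\{i\}}\le\frac{m-1-u+\lambda}{l-u}\dim G_R .$$
The product of these factors over $u=s,\dots,k-1$ is
$$p\ \prod_{u=0}^{s-1}\frac{l-u}{m-1-u}\ \prod_{u=s}^{k-1}\Big(1+\frac{\lambda}{m-1-u}\Big).$$
The first product is at most $\kappa^s$. Since $\lambda\ge1$, we have $1+\lambda/v\le(1+1/v)^\lambda$. By telescoping, the second product is at most $(m/(m-k))^\lambda$. ∎

### 4.3. Reduction to Orthogonal Vectors

For use in Section 5, we treat several samples at once. An equation for a tuple $(S_1,\dots,S_t)$, with $t\le m$, is a row $a(Y)$ of polynomials in $Y\in\mathbb R^{m\times t}$ such that $a(DX)\Phi(D)=0$ for all $D\in\mathcal D$ and all $X$ *on the pattern*. This means that column $j$ of $X$ is supported in $S_j$.

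We first replace $\Phi$ by a polynomial map. Expand $a(DX)$ in the free entries of $X$, for every equation of every tuple. The coefficients generate a submodule of $\mathbb R[D]^N$, which is finitely generated. Take generators as the rows of a matrix $M(D)$. Then $M(D)\Phi(D)=0$ on $\mathcal D$.

Let $\phi_1,\dots,\phi_\nu\in\mathbb R[D]^N$ be a basis of $\ker M$ over $K$. Choose a generic set $\mathcal D'\subseteq\mathcal D$ on which $D$ has rank $m$ and the vectors $\phi_i(D)$ span $\ker M(D)$.

Call a tuple *idle* if $a(Y)\phi_i(D)\equiv0$ for all its equations $a$ and all $i$. Otherwise call it *active*. Then
$$a(Y)\Phi(D)=0\quad\text{for all }Y,\text{ all }D\in\mathcal D',\text{ and all equations }a\text{ of idle tuples.} \tag{6}$$

There are finitely many tuples. So one real combination $\phi$ of the $\phi_i$ can be chosen such that every active tuple has an equation with
$$f(Y,D):=a(Y)\phi(D)\not\equiv0,\qquad f(DX,D)\equiv0\ \text{ for $X$ on the pattern.} \tag{7}$$
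Let $G^J\subseteq K^m$ consist of the vectors whose entries lie in the $K_J$-span of the entries of $\phi$. Its dimension over $K_J$ is at most $mN$, and $G^J\subseteq G^{J'}$ for $J\subseteq J'$.

For $f$ as in (7), let $\mu$ be the least order of a partial derivative in $Y$ such that $(\partial^\alpha f)(DX,D)\not\equiv0$ on the pattern. Such a derivative exists because $f\not\equiv0$, and $\mu\ge1$.

**Lemma 3.** *Let $\Xi$ be a real matrix on the pattern whose rows outside $J$ vanish. Suppose $(\partial^\alpha f)(D\Xi,D)\not\equiv0$ for some $|\alpha|=\mu$. Then $G^J_{S_j}\ne0$ for some $j$.*

*Proof.* Write $\partial^\alpha f$ as a derivative of $\tilde f$ in one coordinate of some $y_j$, where $\tilde f$ is a derivative of $f$ of order $\mu-1$. Put $g=(\nabla_{y_j}\tilde f)(D\Xi,D)$. This vector is nonzero, and it lies in $G^J$ because $D\Xi$ involves only $D_J$.

By minimality of $\mu$, we have $\tilde f(DX,D)\equiv0$ on the pattern. Differentiating in $X_{ij}$ at $X=\Xi$ gives $d_i^Tg=0$ for each $i\in S_j$. ∎

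### 4.4. Counting Active Supports

It remains to find $J$ in a short list. We use Galligo's theorem in the following form [16, Theorems 15.18, 15.20 and 15.23]. Let $W$ be a space of real forms of a common degree in $m$ variables, and fix a monomial order with $x_1>\dots>x_m$. For all $P$ in a generic set of invertible matrices, the set of leading monomials of $\{w(Px):w\in W\}$ is closed under replacing a factor $x_j$ by $x_i$ with $i<j$. This set has $\dim W$ elements.

Call a sequence $0=b_0<b_1<\dots<b_s\le k$ *admissible* if
$$\prod_{u=1}^s(b_u-b_{u-1}+1)\le N .$$
Then $s\le\log_2N$. Summing the inverse square of this product over all sequences shows that the number of admissible ones is at most
$$N^2\sum_{s\ge0}(\pi^2/6-1)^s<3N^2. \tag{8}$$

**Lemma 4.** *Let $S$ be an active support, listed in any order as $i_1,\dots,i_k$. Then $G^J_S\ne0$, where $J=\{i_{b_1},\dots,i_{b_s}\}$ for some admissible sequence.*

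*Proof.* Homogeneous parts of an equation are equations, by scaling $x$ in (1). So take $a$ homogeneous in (7), and let $W$ be the span of its entries. Order monomials by total degree, then by degree in $x_1,\dots,x_k$, then lexicographically.

Choose a real dictionary $D^*$ and a matrix $P$ with first columns $d^*_{i_1},\dots,d^*_{i_k}$, subject to two conditions:

- Galligo's theorem applies to $W$ and $P$.
- Some derivative of order $\mu$ of $f(\cdot,D^*)$ does not vanish identically on the span of $D^*_S$.

Each condition holds on a generic set of choices of $D^*$ and the remaining columns of $P$, so both can be met.

Put $w(x)=f(Px,D^*)$. Its derivatives of order below $\mu$ vanish on $\{x_{k+1}=\dots=x_m=0\}$, and some derivative of order $\mu$ does not. Hence its leading monomial $x^\beta$ has degree exactly $\mu$ in $x_{k+1},\dots,x_m$.

Let $b_1<\dots<b_s$ index the variables among $x_1,\dots,x_k$ that divide $x^\beta$. Differentiate $w$ according to $(\beta_{k+1},\dots,\beta_m)$, and set all variables other than $x_{b_1},\dots,x_{b_s}$ to zero. The result is a nonzero polynomial. By the chain rule, the hypothesis of Lemma 3 holds for a real vector supported in $J$. So $G^J_S\ne0$.

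The sequence is admissible if $s=0$. Otherwise, since $\mu\ge1$, pick $b_{s+1}>k$ with $x_{b_{s+1}}$ dividing $x^\beta$. Replace one factor $x_{b_u}$ by $x_{b'_u}$ for each $u$, where
$$1\le b'_1\le b_1\le b_2'\le b_2\le\dots\le b'_{s+1}\le b_{s+1}.$$
Different choices give different monomials, and all are leading monomials by Galligo's theorem. Thus
$$N\ge b_1\prod_{u=2}^{s+1}(b_u-b_{u-1}+1)\ge\prod_{u=1}^{s}(b_u-b_{u-1}+1),$$
because the last factor in the middle is at least $2$ and $2b_1\ge b_1+1$. ∎

*Proof of Theorem 2.* Draw $S$ as a uniformly random ordered list of $k$ distinct indices. Fix an admissible sequence and condition on the resulting $J$. Then $S$ is uniform among the $k$-sets containing $J$. Lemma 2 and Markov's inequality give $\Pr(G_S^J\ne0)\le mN\kappa^{2\lambda}p$. By Lemma 4, (8) and $m\ge2$,
$$\Pr(S\text{ is active})\le3mN^3\kappa^{2\lambda}p\le q .$$
Part (i) follows from (6) and a union bound.

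For (ii), the probability that at least $m$ samples have active supports is at most $\binom nm q^m\le(enq/m)^m$. Suppose fewer do, and choose $w\ne0$ orthogonal to those samples. Some atom $d$ of $D_0$ has $w^Td\ne0$. Choose $v$ not parallel to $d$, and set $D_\tau=(I+\tau vw^T)D_0$.

For small $\tau\ne0$, the dictionary $D_\tau$ lies in $\mathcal D'$ and is not a rescaling of $D_0$. Its lift satisfies the constraints of the active samples by (1), since $D_\tau x_j=y_j$ for them. It satisfies the other constraints by (6). So no linearised system identifies $D_0$.

Finally, (3) follows from (ii) and $e\,2^{1/m}<4$. ∎

## 5. TWO EXTENSIONS

### 5.1. Equations That Mix Samples

A system might combine samples before it forms an equation, for example through minors of the data matrix.

**Theorem 3** (Necessary Bound with Mixed Samples). *Fix a lift with $N\le2^{m/4}$ unknowns. Allow each constraint to be an equation, in the sense of Section 4.3, for any set of at most $m/2$ samples. With probability at least*
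$$1-2nm\,e^{-km/(4l)}-np\,(2\kappa l)^{\lambda},$$
*every such system is solved by $\Phi(D)$ for all $D\in\mathcal D'$.*

In particular, let $k/m\to\bar k\in(0,1)$ and $l/m\to\bar l\in(1,\infty)$. Then identification with probability $1/2$ needs $n\ge e^{\Omega(m)}$ or $N\ge e^{\Omega(m/\log m)}$. The proof uses the rank concentration argument from polynomial identity testing [17, 18].

*Proof.* Let $J_0=\{1,\dots,\lceil3m/4\rceil\}$. Suppose that the supports of some $u\le m/2$ samples together contain fewer than $u$ elements of $J_0$. Then they all avoid $J_0\setminus I$ for some $I\subseteq J_0$ of size $u-1$, and $|J_0\setminus I|\ge m/4$. The probability of this is at most
$$\min\Big\{1,\ \sum_{u\ge1}\big(nm\,e^{-km/(4l)}\big)^u\Big\}\le2nm\,e^{-km/(4l)}.$$
Otherwise, by Hall's theorem, any $t\le m/2$ of the supports have distinct representatives in $J_0$.

There are at most $l^\lambda$ sets $J$ obtained by adding $\lfloor\log_2N\rfloor$ indices to $J_0$, and each has $|J|\le m$. By Lemma 2 with $s=0$, outside an event of probability $np(2\kappa l)^\lambda$,
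$$G^J_{S_j}=0\quad\text{for all these }J\text{ and all }j. \tag{9}$$
We show that, outside the two events, every tuple of $t\le m/2$ samples is idle. The theorem then follows from (6).

Suppose a tuple is active. Take $\tilde a=\partial^\alpha a$, with $|\alpha|=\mu$ and $\tilde a(DX)\phi(D)\not\equiv0$ on the pattern. Split $X=X'+X''$ into its rows inside and outside $J_0$. Because of the distinct representatives, $X'$ has a real value $\Xi'$ of rank $t$ for which $\tilde a(D\Xi'+DX'')\phi(D)\not\equiv0$.

The operators $\nabla_{ij}=d_i^T\nabla_{y_j}$, for $i\in S_j\setminus J_0$, are commuting derivations of the field $\mathbb F=\mathbb R(Y,D_{J_0^c})$. Taylor's formula gives
$$\tilde a(Y+DX'')=\sum_\beta\frac{(X'')^\beta}{\beta!}\,\nabla^\beta\tilde a(Y).$$
Order the multi-indices by degree and then lexicographically. Call $\beta$ *new* if $\nabla^\beta\tilde a\in\mathbb F^N$ is outside the $\mathbb F$-span of its predecessors. At most $N$ multi-indices are new, and their vectors span all the others. Differentiating a linear relation shows that if $\beta$ is not new, then neither is $\beta+e_{ij}$. The new multi-indices thus form a down-closed set, so each has at most $\log_2N$ nonzero entries.

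Since $\Xi'$ has rank $t$, the substitution $Y=D\Xi'$ embeds $\mathbb F$ in $K$ and preserves linear relations. Hence $(\nabla^\beta\tilde a)(D\Xi')\phi(D)\not\equiv0$ for some new $\beta$. Set the entries of $X''$ outside the support of $\beta$ to zero, and give the rest generic real values. The resulting matrix $\Xi$ satisfies the hypothesis of Lemma 3 for one of the sets $J$ above. This contradicts (9). ∎

### 5.2. Systems with a Unique Solution

The system in [2] has degree one in the data, and is meant to determine all its unknowns. For such systems the dependence on $N$ is much milder.

**Theorem 4** (Necessary Bound for Unique Solvability). *Fix a lift with $N$ unknowns that maps no generic set into a single line through the origin. For any $D_0$, the probability that some linearised system of degree at most one in the data has a one-dimensional solution space is at most*
$$2mn\,p\,\Big(\frac m{m-k}\Big)^{\lambda}.$$

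*Proof.* Every vector in $\ker M(D_0)$ solves the system, and this kernel has dimension at least $\nu$. So the probability is zero if $\nu\ge2$. The hypothesis excludes $\nu=0$.

Let $\nu=1$ and $\phi=\phi_1$. By hypothesis, the span $E$ of the values of $\phi$ has dimension $N_0\ge2$. The map $a\mapsto a\phi$ on constant rows identifies the dual of $E$ with the real span of the entries of $\phi$. In particular, $\dim G^\emptyset=mN_0$.

An equation of degree at most one for $S$ satisfies $a(y)\phi=y^Tg$ for some $g\in G^\emptyset_S$. Hence the constraints from sample $j$ have rank at most $\dim G^\emptyset_{S_j}$ on $E$. A one-dimensional solution space therefore requires
$$\sum_j\dim G^\emptyset_{S_j}\ge N_0-1\ge N_0/2 .$$
Lemma 2 with $s=0$ and Markov's inequality give the bound. ∎

The last factor in Theorem 4 is at most $e^{\kappa k\lambda/l}$. By (2), it is $p^{-o(1)}$ when $\kappa$ is bounded and $\lambda=o(r)$. For $l=2m$ and $\log m\ll k\le m/2$, unique solvability therefore needs $p^{-1+o(1)}$ samples even with $2^{o(m)}$ unknowns.

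## 6. CONCLUSION

For generic dictionaries, random supports and $l=O(m-k)$, pattern-independent linearisation with single-sample equations works with polynomially many unknowns and samples exactly when $k(l-m)/l=O(\log m)$. Beyond this range, the block inverse already has the best sample exponent among lifts of polynomial size. The exponent $c$ has not been optimised, so the necessary bound is informative mainly in high dimension. It remains open whether a polynomial-size lift tailored to the observed pattern can give a uniquely solvable linear system beyond this range from polynomially many samples.
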